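\documentclass[graybox]{svmult}

\usepackage[english]{babel}
\usepackage{amssymb,amstext,amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\TS}{TS}
\DeclareMathOperator{\td}{td}

\begin{document}

\title*{Helly-type theorems for bands based on multiple time instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Let $T$ be a finite set, and impose an arbitrary convex
constraint on the values of a function $f:T\to\RR^d$ at each $m$-tuple
of time points. We prove that if the constraints among $r$ independent
random time points can be satisfied with probability at least $1/2$,
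then a single function satisfies all but a proportion
$O(r^{-1}\log^4r)$ of the constraints. The constant depends only on $d$
and $m$, and for $m\geq2$ the rate is optimal up to the logarithmic
factor. As a consequence, Helly's theorem, the fractional Helly theorem
and the $(p,q)$-theorem hold for finite families of $m$-bands, with
numbers that do not depend on $T$, once membership in a band is
required only for a time share $1-\eps$. These consequences extend to
bands of continuous functions on an interval.}

\section{Introduction}
\label{sec:intro}

Much of the theory of data depth in $\RR^d$ rests on combinatorial
convexity. Helly's theorem yields a point of half-space depth at least
$1/(d+1)$, see \cite{rado}, and the selection theorem of \cite{bar}
yields a point of large simplicial depth. Combined with the fractional
Helly theorem \cite{kl}, they lead to the $(p,q)$-theorem of Alon and
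Kleitman \cite{ak}, by which a bounded number of points meets every
member of a finite family of convex sets with sufficiently many
intersections. All these statements deteriorate with the dimension. For
curves observed on a fine grid they say almost nothing, and in
functional spaces several depths are known to degenerate, see
\cite{cc}.

A common remedy is to replace the convex hull of curves by their
\emph{band} \cite{lr}, which treats each time point separately. The
finite-dimensional theorems then apply pointwise, but the shape of the
curves is lost. Cascos and Molchanov \cite{cm} restore it by means of
$m$-bands, where convex hulls are taken at $m$ time points jointly.
They measure how well a function fits an $m$-band by its \emph{time
share}, the proportion of $m$-tuples at which it lies in the convex
hull. Related integrated depths appear in \cite{ngh}. For $m\geq2$ a
pointwise argument is no longer possible, since every value $f(t)$
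belongs to many $m$-tuples and must suit most of them at once. This
raises the question of how much of finite-dimensional convexity the
$m$-bands retain.

Dimension-free versions of Helly's theorem are known in normed spaces,
see \cite{abmt} and the recent local-to-global results in \cite{iv}.
They assume a bound on the norm and produce a point that is close to
the given sets. Such a point may have time share zero, and the
conclusion changes when the curves are rescaled. Closer in form to our
question are the sampling theorems for dense constraint satisfaction
problems \cite{avkk,as,soh}. If the variables take $k$ values and every
assignment violates a proportion $\eps$ of the $m$-ary constraints,
then, up to logarithmic factors, $km^3/\eps$ random variables are
likely to exhibit a contradiction \cite{bs}. A bound polynomial in
$m/\eps$ and $\log k$ is obtained in \cite{bccfm}. These bounds diverge
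with $k$, and for general constraints on real variables there is no
bound at all, see Example~\ref{ex:nonconvex}.

We show that convexity can replace the finiteness of the set of values.
For arbitrary convex constraints on the $m$-tuples from a finite set
$T$, solvability on a random sample of $O(\eps^{-1}\log^4(2/\eps))$
time points, with probability at least $1/2$, implies that one function
satisfies a proportion $1-\eps$ of all constraints
(Theorem~\ref{thm:main}). The constraints need not be bounded, have
interior points or admit a short description. It follows that, when a
time share $\eps$ is sacrificed, the worst Helly number of $m$-bands
over all finite $T$ has order $1/\eps$, up to a logarithmic factor and
for fixed $d$ and $m\geq2$. We also obtain a fractional Helly theorem
and a $(p,q)$-theorem. We determine neither the optimal power of the
logarithm nor the optimal dependence on $d$ and $m$.

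Section~\ref{sec:constraints} contains the main statement.
Section~\ref{sec:sampling} treats polyhedral constraints, at a cost
logarithmic in the number of facets. The key step is made in
Section~\ref{sec:polytopes}, where arbitrary convex constraints are
replaced by inscribed polytopes with few facets, while local
solvability is retained. The consequences for bands are derived in
Section~\ref{sec:bands}.

\section{Convex constraints in functional spaces}
\label{sec:constraints}

\subsubsection*{Bands and time share}

Fix $d\geq1$ and $m\geq2$. The letter $c$ denotes positive constants
that depend only on $d$ and $m$ and may change from line to line.
Except in Corollary~\ref{cor:cont}, $T$ is a finite set with a
probability measure $\mu$, and $\EE$ is the space of all functions
$f:T\to\RR^d$. For a list $\bt=(t_1,\dots,t_k)$ of time points and
$K\subset\EE$, write
\begin{displaymath}
  f(\bt)=(f(t_1),\dots,f(t_k))\,,\qquad K(\bt)=\{g(\bt):\,g\in K\}\,.
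\end{displaymath}
The $m$-band $\band_m(f_1,\dots,f_j)$ of \cite{cm} is the set of all
$f$ with $f(\bt)\in\conv(f_1(\bt),\dots,f_j(\bt))$ for every $\bt\in
T^m$. For a convex set $K\subset\EE$, put
\begin{displaymath}
  \TS_m(f;K)=\{\bt\in T^m:\,f(\bt)\in K(\bt)\}\,.
\end{displaymath}
If $K$ is the $m$-band or the convex hull of $f_1,\dots,f_j$, this is
the time share from \cite{cm}. We say that $f$ is
\emph{$\eps$-inside} $K$ if $\mu^m(\TS_m(f;K))\geq1-\eps$.

\subsubsection*{Local and global solutions}

\begin{definition}
  A \emph{convex system} is a family of convex, possibly empty, sets
  $C(\bt)\subset(\RR^d)^m$, $\bt\in T^m$. A list of marked points
  $(t_1,x_1),\dots,(t_k,x_k)$ in $T\times\RR^d$ is \emph{admissible} if
  \begin{displaymath}
    (x_{i_1},\dots,x_{i_m})\in C(t_{i_1},\dots,t_{i_m})
    \quad\text{for all } i_1,\dots,i_m\in\{1,\dots,k\}\,.
  \end{displaymath}
  A list of time points is \emph{solvable} if it has an admissible
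  marking. The probability that $k$ independent points with
  distribution $\mu$ form a solvable list is denoted by $p_k(\mu)$.
\end{definition}

The indices may coincide. Hence admissibility depends only on the set
of marked points and passes to subsets, and $p_k(\mu)$ does not
increase with $k$.

\begin{theorem}
  \label{thm:main}
  If a convex system satisfies $p_r(\mu)\geq1/2$ for some $r\geq2$,
  then there is $f\in\EE$ such that
  \begin{displaymath}
    \mu^m\{\bt\in T^m:\,f(\bt)\notin C(\bt)\}\leq c\,\frac{\log^4r}{r}\,.
  \end{displaymath}
\end{theorem}

The order $1/r$ cannot be improved, see Example~\ref{ex:sharp}.

\begin{example}[Convexity is needed]
  \label{ex:nonconvex}
  Let $d=1$, $m=2$, and let $\mu$ be uniform on $n\geq r$ points.
  Assign distinct real numbers $a(A)$ to the $r$-element subsets $A$ of
  $T$, and let $C(s,t)=\{(a(A),a(A)):\,s,t\in A\}$. Every list of $r$
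  points is solvable. However, the value $f(s)$ leaves at most $r$
  points $t$ for which the constraint at $(s,t)$ can hold. So no
  function satisfies more than a proportion $r/n$ of the constraints.
\end{example}

We use two classical facts repeatedly. The first is Rado's theorem
\cite{rado}: each probability distribution on $\RR^k$ has a
\emph{centerpoint}, that is, a point such that all closed half-spaces
containing it have probability at least $1/(k+1)$. The second is the
\emph{basis property}: if finitely many closed convex sets in $\RR^k$
intersect, then the point $v$ of least norm in their intersection is
also the point of least norm in the intersection of at most $k$ of
them. For $v\neq0$ this follows by applying Helly's theorem to the sets
together with the open ball of radius $\|v\|$ about the origin. For
$v=0$ no sets are needed.

\section{Sampling time points under polyhedral constraints}
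\label{sec:sampling}

\subsubsection*{Randomised solutions}

For a finite measure $\sigma$ on $T\times\RR^d$ with finite support,
let $\Pi_\sigma$ be the Poisson process with intensity $\sigma$. Define
\begin{displaymath}
  G(\sigma)=\Prb\{\Pi_\sigma\text{ is not admissible}\}\,,\qquad
  V_\lambda(\mu)=\inf_\rho G(\lambda\rho)\,,
\end{displaymath}
where $\rho$ ranges over finitely supported probability measures with
time marginal $\mu$. Write $V=V_1$. Shrinking the sets $C(\bt)$ can
only increase $V$. Furthermore, $V_{1+\beta}\leq V+\beta$, since a
Poisson process of total intensity $\beta$ is non-empty with
probability at most $\beta$.

\begin{lemma}
  \label{lem:round}
  There is $f\in\EE$ with $\mu^m\{\bt:\,f(\bt)\notin C(\bt)\}\leq
  cV(\mu)$.
\end{lemma}
\begin{proof}
  Given $\rho$, draw the values $f(t)$ independently from the
  conditional distributions of the mark. Let $(t_i,x_i)$, $i\leq m$, be
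  independent with distribution $\rho$. Replacing each $x_i$ by the
  mark at the first occurrence of $t_i$ gives a list distributed as
  $(t_i,f(t_i))$, $i\leq m$, and preserves admissibility. Thus the
  expected measure of the violated constraints is at most the
  probability that the original list is not admissible. This is at most
  $e\,m!\,G(\rho)$, because $\Pi_\rho$ has exactly $m$ points with
  probability $1/(e\,m!)$. The measure of the violated constraints
  takes finitely many values, so we may pass to the infimum over
  $\rho$.
\end{proof}

\subsubsection*{Two sampling lemmas}

The first lemma expresses the smallest probability of missing a random
convex set through events that involve finitely many of its copies. The
use of bases here follows the sampling-and-discarding method, see
\cite{cg}.

\begin{lemma}
  \label{lem:kappa}
  Let $J,J_1,J_2,\dots$ be i.i.d. random closed convex subsets of
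  $\RR^d$ with finitely many values, and let
  $\varphi=\min_y\Prb\{y\notin J\}$. Let $n\geq3$, $1/(10n)\leq
  b\leq1/10$ and $a=\lceil c_0b^{-2}\log n\rceil$, where $c_0=c_0(d)$ is
  sufficiently large. For $u\in[1/n,1]$, put $q(u)=\lceil a/u\rceil$ and
  \begin{displaymath}
    \kappa(u)=\Prb\{\text{every $y\in\RR^d$ lies outside more than $a$
    of the sets }J_1,\dots,J_{q(u)}\}\,.
  \end{displaymath}
  Then
  \begin{displaymath}
    \frac{\varphi}{1+b}-\frac2n\leq\int_{1/n}^1\kappa(u)\,{\rm d}u
    \leq\frac{\varphi}{1-b}+\frac1n\,.
  \end{displaymath}
\end{lemma}
\begin{proof}
  Write $q=q(u)$. If $\varphi\leq(1-b)u$, then the number of sets
  missing a minimiser $y$ is binomial with mean at most
  $(1-b)(a+1)\leq(1-b/2)a$. By Chernoff's bound, $\kappa(u)\leq
  e^{-b^2a/12}\leq1/n$.

  Let $\varphi\geq(1+b)u$. If some $y$ misses at most $a$ sets, then so
  does the point of least norm in the intersection of the sets that
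  contain $y$. By the basis property, this point is determined by at
  most $d$ sets. There are at most $(q+1)^d$ choices of their indices.
  Fix one choice and condition on the chosen sets. The number of other
  sets that miss the resulting point stochastically dominates a
  binomial variable with parameters $q-d$ and $\varphi$, whose mean is
  at least $(1+b)a-d\geq(1+b/2)a$. Hence
  $1-\kappa(u)\leq(q+1)^de^{-b^2a/12}$. This is at most $1/n$ for large
  $c_0$, since $q\leq an$ and $b^{-1}\leq10n$. Integrating the two
  estimates over $u$ proves the claim.
\end{proof}

The second lemma is a standard relative deviation bound. We recall its
proof by symmetrisation with an offset, cf.\ \cite{lrs}.

\begin{lemma}
  \label{lem:dev}
  Let $\mu_n$ be the empirical measure of $n$ independent points with
  distribution $\mu$. If a family $\mathcal{A}$ of subsets of $T$ has at
  most $e^\Gamma$ traces on any $2n$ points, then, for $0<b\leq1$,
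  \begin{displaymath}
    \Ex\max_{A\in\mathcal{A}}\big(\mu(A)-(1+b)\mu_n(A)\big)_+
    \leq\frac{3(\Gamma+1)}{bn}\,.
  \end{displaymath}
\end{lemma}
\begin{proof}
  Add the empty set to $\mathcal{A}$. Let $e_i$ and $e_i'$ be the
  indicators of $A$ at the $i$th points of the sample and of an
  independent copy. By Jensen's inequality and symmetry, the
  expectation is at most $n^{-1}\Ex\max_AS_A$, where
  \begin{displaymath}
    S_A=\sum_{i=1}^n\Big(\big(1+\tfrac b2\big)\eta_i(e_i'-e_i)
    -\tfrac b2(e_i+e_i')\Big)
  \end{displaymath}
  and the $\eta_i$ are independent random signs. Since $\cosh x\leq
  e^{x^2/2}$ and $(e_i'-e_i)^2\leq e_i+e_i'$, the expectation of
  $e^{bS_A/3}$ over the signs is at most one. Given both samples, there
  are at most $e^{\Gamma+1}$ different sums. So
  $\Ex\max_AS_A\leq3(\Gamma+1)/b$.
\end{proof}

\subsubsection*{From the sample to the whole domain}

We now exchange sampled time points for fresh ones in small portions,
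giving each fresh point its currently best value. Greedy extension is
used for dense problems with finitely many values in \cite{ms}. Here it
takes the form of a conditional gradient scheme for the Poisson
functional $G$, whose derivative is computed as in \cite{mz}.

\begin{proposition}
  \label{prop:sampling}
  Assume that each $C(\bt)$ is given by at most $F$ non-strict linear
  inequalities, where $F\geq1$. Let $\mu_n$ be the empirical measure of
  $n\geq3$ independent points with distribution $\mu$, and let
  $0<\beta\leq1$. Then
  \begin{displaymath}
    V(\mu)\leq V_{1+\beta}(\mu_n)+\Delta\,,
  \end{displaymath}
  where $\Delta\geq0$ is a function of the sample with
  \begin{equation}
    \label{eq:delta}
    \Ex\Delta\leq c\,\frac{\log^2n\,\log(nF)}{\beta^3n}\,.
  \end{equation}
\end{proposition}
\begin{proof}
  We may assume that $\beta\geq1/n$, since otherwise $\Delta=1$ will
  do. For a list $Z$ of marked points, let $J(t;Z)$ be the set of $y$
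  such that $Z$ together with $(t,y)$ is admissible, provided that $Z$
  is admissible. Otherwise, let $J(t;Z)=\RR^d$. This is a closed convex
  set. Put
  \begin{displaymath}
    g_\sigma(t,y)=\Prb\{y\notin J(t;\Pi_\sigma)\}\,,\qquad
    \varphi_\sigma(t)=\min_yg_\sigma(t,y)\,.
  \end{displaymath}

  \emph{Step 1.} Fix $w,w'\geq0$ with $w+w'\leq2$. We claim that there
  is a function $\Delta(w,w')\geq0$ of the sample, satisfying
  \eqref{eq:delta}, such that
  \begin{equation}
    \label{eq:gen}
    \int\varphi_\sigma\,{\rm d}\mu\leq
    (1+\beta)\int\varphi_\sigma\,{\rm d}\mu_n+\Delta(w,w')
  \end{equation}
  simultaneously for all $\sigma$ with time marginal $w\mu_n+w'\mu$.

  Take $b=\beta/10$, and let $a$ and $q=q(u)$ be as in
  Lemma~\ref{lem:kappa}. For lists $Z_1,\dots,Z_q$, let $A$ be the set
  of $t$ such that every $y$ lies outside more than $a$ of the sets
  $J(t;Z_i)$. Fix the time points of the lists, $k$ in total. Let
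  $\mathcal{A}$ be the family of sets $A$ obtained as the vector
  $x\in\RR^{dk}$ of their marks varies.

  We count the traces of $\mathcal{A}$. For a given $t$, the
  constraints among the $k$ marked points and $(t,y)$ form at most
  $W=(k+1)^mF$ inequalities $\langle v_l,y\rangle\leq\ell_l(x)$. Here
  $\ell_l$ is affine, and the vector $v_l$, possibly zero, does not
  depend on $x$. Whether $t\in A$ is determined by which subsystems have
  a solution $y$. By Farkas' lemma, a subsystem has no solution if and
  only if $\sum\lambda_l\ell_l(x)<0$ for a vector $\lambda$ that is
  supported by the subsystem and spans an extreme ray of the cone
  $\{\lambda\geq0:\,\sum\lambda_lv_l=0\}$. Such a ray is determined by
  its support, which has at most $d+1$ elements. Thus the trace of $A$
  on $2n$ points is determined by which of at most $2nW^{d+1}$ fixed
  affine functions of $x$ are negative. By the usual count of cells in
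  a hyperplane arrangement, the logarithm of the number of traces is at
  most
  \begin{displaymath}
    \Gamma=dk\log(2nW^{d+1}+1)\leq ck\log\big(n(k+1)F\big)\,.
  \end{displaymath}

  Now let the $Z_i$ be independent copies of $\Pi_\sigma$, given the
  sample. Write $\kappa(u;t)$ for the quantity from
  Lemma~\ref{lem:kappa} with $J=J(t;\Pi_\sigma)$. It is the conditional
  probability that $t\in A$. Therefore,
  \begin{equation}
    \label{eq:kappa}
    \int\kappa(u;t)\,{\rm d}\mu(t)\leq
    (1+b)\int\kappa(u;t)\,{\rm d}\mu_n(t)+\Delta_u\,,
  \end{equation}
  where $\Delta_u$ is the conditional expectation of
  $\max_{A\in\mathcal{A}}(\mu(A)-(1+b)\mu_n(A))_+$ given the sample.
  Since $\mathcal{A}$ involves only the time points of the lists,
  $\Delta_u$ depends on $\sigma$ only through $w$ and $w'$.

  These time points can be generated as fresh points with distribution
  $\mu$, together with sample points whose indices are chosen
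  independently of the sample. Replace the at most $k$ sample points so
  used by independent copies. This changes $\mu_n(A)$ by at most $k/n$
  and makes the sample independent of the time points of the lists. The
  number $k$ is Poisson with mean at most $2q$, and $\log q\leq c\log
  n$. By Lemma~\ref{lem:dev},
  \begin{displaymath}
    \Ex\Delta_u\leq\Ex\Big(\frac{3(\Gamma+1)}{bn}+\frac{2k}{n}\Big)
    \leq c\,\frac{q(u)\log(nF)}{bn}\,.
  \end{displaymath}
  Integrate \eqref{eq:kappa} over $u\in[1/n,1]$ and apply
  Lemma~\ref{lem:kappa}. Since $\int q(u)\,{\rm d}u\leq2a\log n$ and
  $(1+b)^2/(1-b)\leq1+\beta$, the claim follows.

  \emph{Step 2.} Fix the sample and a finitely supported probability
  measure $\rho$ with time marginal $\mu_n$. Put
  $\sigma_0=(1+\beta)\rho$. Given $\sigma_i$ with $i<n$, let $f_i(t)$
  minimise $g_{\sigma_i}(t,\cdot)$, let $\nu_i$ be the distribution of
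  $(t,f_i(t))$ under $\mu$, and set
  \begin{displaymath}
    \sigma_{i+1}=\sigma_i+\frac1n\big(\nu_i-(1+\beta)\rho\big)\,.
  \end{displaymath}
  Then $\sigma_i$ is a non-negative measure with time marginal
  $w_i\mu_n+w_i'\mu$, where $w_i=(1+\beta)(1-i/n)$ and $w_i'=i/n$.

  The derivative of the expectation of a bounded function of a Poisson
  variable with respect to its mean equals the expected increment
  caused by one extra point. So the derivative of $G(\sigma)$ with
  respect to the mass at $(t,y)$ is $g_\sigma(t,y)$, and all second
  derivatives are at most $2$ in absolute value. By Taylor's formula
  and \eqref{eq:gen},
  \begin{align*}
    G(\sigma_{i+1})-G(\sigma_i)
    &\leq\frac1n\Big(\int g_{\sigma_i}\,{\rm d}\nu_i
      -(1+\beta)\int g_{\sigma_i}\,{\rm d}\rho\Big)+\frac9{n^2}\\
    &\leq\frac1n\Big(\int\varphi_{\sigma_i}\,{\rm d}\mu
      -(1+\beta)\int\varphi_{\sigma_i}\,{\rm d}\mu_n\Big)+\frac9{n^2}
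    \leq\frac{\Delta(w_i,w_i')}{n}+\frac9{n^2}\,.
  \end{align*}
  The time marginal of $\sigma_n$ is $\mu$. Hence $V(\mu)\leq
  G((1+\beta)\rho)+\Delta$, where
  $\Delta=9/n+n^{-1}\sum_{i<n}\Delta(w_i,w_i')$ does not depend on
  $\rho$. It remains to take the infimum over $\rho$.
\end{proof}

\section{Reduction to polytopes}
\label{sec:polytopes}

A convex system on $n$ time points becomes polyhedral if each $C(\bt)$
is replaced by the convex hull of the values used by one solution for
each solvable list of length $r$. The resulting bound on $\log F$ has
order $r\log n$, for which Proposition~\ref{prop:sampling} says nothing
about a sample of size $r$. We show that $\log F$ can be reduced to the
order $\log r\log n$, at the price of a constant factor in $r$. The
idea is to reveal a small part of a random list and to take the
centerpoint of the solutions for its completions. A centerpoint of this
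kind is unlikely to fall outside a suitable small polytope.

\subsubsection*{Partitions and partial information}

A half-space \emph{splits} a family of points if it contains some of
them but not all.

\begin{lemma}
  \label{lem:partition}
  Let $D=dm$ and $M\geq2$. Any $N$ labelled points in $\RR^D$, not
  necessarily distinct, can be partitioned into at most $M$ classes so
  that the classes split by any one closed half-space contain at most
  $cM^{-1/D}N$ points in total.
\end{lemma}
\begin{proof}
  If $N\leq M$, use singletons. Otherwise, put $k=\lceil N/M\rceil$.
  Each subset cut off by a closed half-space is also cut off by a
  hyperplane that avoids all points, and this survives a small
  perturbation. So we may assume that the points are distinct.
  Matou\v{s}ek's partition theorem \cite{mat} states that, for $2\leq
  k<N$, there is a partition into classes with sizes in $[k,2k)$, each
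  enclosed in a simplex, such that every hyperplane crosses at most
  $c(N/k)^{1-1/D}$ of the simplices. The claim follows, since $M/2\leq
  N/k\leq M$.
\end{proof}

The next lemma says that the class of a random list is hard to guess
from a small random part of it. It is a tail version of Shearer's
entropy inequality \cite{cgfs}, in the spirit of the hypercontractive
estimates in \cite{ag}.

\begin{lemma}
  \label{lem:guess}
  Let $T$ have $n\geq3$ elements and let $\bs$ be uniform on $T^k$.
  Independently of $\bs$, include each index in a set $I$ independently
  with probability $\gamma\leq1/48$. Put $B=(I,(s_i)_{i\in I})$. Fix a
  partition of $T^k$ into at most $M$ classes. To each value of $B$
  assign a union $U(B)$ of classes with at most $\delta n^k$ elements.
  Then, for all $z>0$,
  \begin{displaymath}
    \Prb\{\bs\in U(B)\}\leq z\delta+\big(M^{24\gamma}/z\big)^{1/\log n}\,.
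  \end{displaymath}
\end{lemma}
\begin{proof}
  Fix a class $X$ and put $\pi(X)=\Prb\{\bs\in X\}$. Let
  $\zeta_i=\zeta_i(s_1,\dots,s_i)$ be $n$ times the conditional
  probability of $s_i$ given $s_1,\dots,s_{i-1}$ and $\bs\in X$, with
  $\zeta_i=1$ if the condition has probability zero. Then
  $0\leq\zeta_i\leq n$, the average of $\zeta_i$ over $s_i\in T$ is one,
  and $\prod_i\zeta_i=1/\pi(X)$ on $X$. Put $L=\prod_{i\in I}\zeta_i$.

  For a given $I$, the distribution of $\bs$ given $\bs\in X$ has
  density $L$ with respect to the probability measure
  $n^{-k}\prod_{i\notin I}\zeta_i$. Under the latter measure,
  $(s_i)_{i\in I}$ is uniform. Therefore,
  \begin{displaymath}
    \Prb\{\bs\in X,\;X\subset U(B),\;L\leq z\}
    \leq z\,\pi(X)\,\Prb\{X\subset U(B)\}\,.
  \end{displaymath}
  The sum of the right-hand sides over all classes is at most
  $z\delta$.

  To bound the probability that $L>z$, put $\lambda=1/\log n$,
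  $\theta=24\gamma\lambda$ and
  $\psi(x)=(1-\gamma)x^{1-\theta}+\gamma x^{1+\lambda-\theta}$. For
  $0<x\leq n$ we have $x^\lambda\leq e$, so that
  \begin{displaymath}
    x^{1+\theta}\psi''(x)
    =\gamma(1+\lambda-\theta)(\lambda-\theta)x^\lambda
    -(1-\gamma)\theta(1-\theta)\leq2e\gamma\lambda-\theta/4\leq0\,.
  \end{displaymath}
  Given $\bs\in X$ and $s_1,\dots,s_{i-1}$, the expectation of
  $(1-\gamma+\gamma\zeta_i^\lambda)\zeta_i^{-\theta}$ is the average of
  $\psi(\zeta_i)$ over $s_i\in T$. By concavity it is at most
  $\psi(1)=1$. Averaging over $I$ and conditioning successively, we
  obtain
  \begin{displaymath}
    \pi(X)^\theta\,\Ex(L^\lambda\mid\bs\in X)
    =\Ex\Big(\prod_{i=1}^k(1-\gamma+\gamma\zeta_i^\lambda)
    \zeta_i^{-\theta}\Bigm|\bs\in X\Big)\leq1\,.
  \end{displaymath}
  By Markov's inequality, $\sum_X\Prb\{\bs\in X,\,L>z\}\leq
  z^{-\lambda}\sum_X\pi(X)^{1-\theta}\leq z^{-\lambda}M^\theta$.
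\end{proof}

\subsubsection*{Inscribed polytopes}

Recall that the convex hull of $v$ points in $\RR^D$ is given by at
most $v^D+2D$ linear inequalities. From now on, $D=dm$ and
$\gamma=1/(96D)$.

\begin{proposition}
  \label{prop:inner}
  Let $\mu$ be uniform on a set $T$ of $n\geq3$ points. Assume that a
  convex system satisfies $p_r(\mu)\geq1/4$, where $r$ is sufficiently
  large in terms of $d$ and $m$. Then there are polytopes
  $C'(\bt)\subset C(\bt)$, each given by at most $\exp(c\log r\log n)$
  inequalities, such that the system $C'$ satisfies
  $p_{r'}(\mu)\geq1/32$ with $r'=\lfloor\gamma r/2\rfloor$.
\end{proposition}
\begin{proof}
  For each solvable $\bs\in T^r$, fix admissible marks
  $x_1(\bs),\dots,x_r(\bs)$. For other $\bs$, let all marks be zero. For
  $\bi=(i_1,\dots,i_m)\in\{1,\dots,r\}^m$, write $\bs_\bi\in T^m$ and
  $x_\bi(\bs)\in\RR^D$ for the corresponding tuples of time points and
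  marks.

  Let $M\geq2$, to be chosen later. For each $\bi$ and $\bt$, apply
  Lemma~\ref{lem:partition} to the points $x_\bi(\bs)$ labelled by the
  lists $\bs$ with $\bs_\bi=\bt$. This gives a partition
  $\mathcal{P}(\bi,\bt)$ of these lists. From each class that contains a
  solvable list, pick one such list $\bs$ and call $x_\bi(\bs)$ the
  \emph{representative} of the class. Let $C'(\bt)$ be the convex hull
  of the representatives from $\mathcal{P}(\bi,\bt)$ for all $\bi$.
  There are at most $r^mM$ of them and they lie in $C(\bt)$, so that
  $C'(\bt)\subset C(\bt)$.

  Let $\bs$, $I$ and $B$ be as in Lemma~\ref{lem:guess} with $k=r$. Let
  $S$ be the event that $\bs$ is solvable for $C$, and call $B$
  \emph{good} if $\Prb(S\mid B)\geq1/8$. Since $\Prb(S)\geq1/4$, this
  happens with probability at least $1/8$. For good $B$, let
  $y(B)\in(\RR^d)^I$ be a centerpoint of the conditional distribution
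  of $(x_i(\bs))_{i\in I}$ given $B$ and $S$. We use $y(B)$ to mark
  $(s_i)_{i\in I}$.

  Let $E_\bi$ be the event, determined by $B$, that $B$ is good,
  $\bi\in I^m$ and $y_\bi(B)\notin C'(\bs_\bi)$. On this event, choose a
  closed half-space $H=H(B,\bi)$ that contains $y_\bi(B)$ and is
  disjoint from $C'(\bs_\bi)$. Its preimage in $(\RR^d)^I$ is a closed
  half-space containing $y(B)$, or the whole space. The centerpoint
  property yields
  \begin{equation}
    \label{eq:lower}
    \Prb\big(E_\bi\cap S\cap\{x_\bi(\bs)\in H\}\big)
    \geq\frac{\Prb(E_\bi)}{8(dr+1)}\,.
  \end{equation}

  On the event on the left, the class of $\bs$ in
  $\mathcal{P}(\bi,\bs_\bi)$ has a representative, which lies outside
  $H$. So $H$ splits this class. Let $U(B)$ be the union of the classes
  split by $H$ if $E_\bi$ occurs, and the empty set otherwise.
  Condition on $\bi\in I^m$ and on $\bs_\bi$, and apply
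  Lemma~\ref{lem:guess} to the remaining coordinates, with
  $\delta=cM^{-1/D}$ and $z=M^{1/(2D)}$. The left-hand side of
  \eqref{eq:lower} is then at most
  \begin{displaymath}
    cM^{-1/(2D)}+M^{-1/(4D\log n)}\leq cM^{-1/(4D\log n)}\,.
  \end{displaymath}
  Hence $\sum_\bi\Prb(E_\bi)\leq cr^{m+1}M^{-1/(4D\log n)}$. This is at
  most $1/16$ if $\log M$ is a sufficiently large multiple of $\log
  r\log n$, and this choice gives the stated number of inequalities.

  Consequently, $(s_i)_{i\in I}$ is solvable for $C'$ with probability
  at least $1/16$. Thus $C'$ satisfies
  $p_{r'}(\mu)\geq1/16-\Prb\{|I|<r'\}\geq1/32$ for large $r$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

We may assume that $r$ is large. By Lemma~\ref{lem:round}, it suffices
to prove that $V(\mu)\leq cr^{-1}\log^4r$. We first reduce the time
domain to a size polynomial in $r$.

Suppose that $|T|\leq N$, where $N>r^{12}$, and put $R=r\log N$. Fix
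admissible marks for each solvable list of length $r$. Replace each
$C(\bt)$ by the convex hull of the at most $r^mN^r$ vectors that these
markings use at $\bt$. This preserves $p_r(\mu)$, does not decrease
$V(\mu)$, and gives a polyhedral system with $\log F\leq cR$. Apply
Proposition~\ref{prop:sampling} to this system with $n=\lceil
R^6\rceil$ and $\beta=1/R$. We get
\begin{displaymath}
  V(\mu)\leq V(\mu_n)+1/R+\Delta\,,\qquad\Ex\Delta\leq c/R\,.
\end{displaymath}
Next, $\Ex p_r(\mu_n)\geq p_r(\mu)$, because $r$ draws from the sample
involve at most $r$ independent points with distribution $\mu$.
Changing one sample point changes $p_r(\mu_n)$ by at most $r/n$, so its
variance is at most $r^2/n\leq R^{-4}$ by the Efron--Stein inequality.
The inequalities of Markov and Chebyshev provide a sample for which
\begin{equation}
  \label{eq:step}
  V(\mu)\leq V(\mu_n)+c/R\,,\qquad p_r(\mu_n)\geq p_r(\mu)-1/R\,.
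\end{equation}
Take the $n$ indices of this sample as a new time domain, with the
uniform measure and with the constraints of the corresponding time
points. Its values of $V$ and $p_r$ are $V(\mu_n)$ and $p_r(\mu_n)$.

Start from any $N>\max(|T|,r^{12})$ and repeat this step, with $n$ as
the new $N$, until $n\leq r^{12}$. For large $r$, each step has $n\leq
N^{1/2}\log^6N+1\leq N^{2/3}$. So $\log N$ decreases geometrically, and
the sum of $1/R$ over all steps is at most $3/(12r\log r)\leq1/r$. By
\eqref{eq:step}, the original value of $V$ exceeds the final one by at
most $c/r$. The final system has $p_r\geq1/4$, and its measure is
uniform on between $r^6$ and $r^{12}$ points.

Denote this measure again by $\mu$ and apply
Proposition~\ref{prop:inner}. We obtain a smaller system with $\log
F\leq c\log^2r$ and $p_{r'}(\mu)\geq1/32$. Apply
Proposition~\ref{prop:sampling} to it with sample size $r'$ and
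$\beta=1$. If the sample is solvable, then the empirical measure of an
admissible marking shows that $V_2(\mu_{r'})=0$. Thus
$V(\mu)\leq\Delta$ with probability at least $1/32$, and
\begin{displaymath}
  V(\mu)\leq32\,\Ex\Delta\leq c\,\frac{\log^4r}{r}\,.
\end{displaymath}
The same bound holds for the larger system, which completes the proof.
\qed

\section{Helly-type properties of bands}
\label{sec:bands}

The following results apply to all convex subsets of $\EE$, in
particular to $m$-bands generated by any number of functions. None of
the bounds depends on $T$ or $\mu$.

\subsubsection*{Helly number}

\begin{theorem}
  \label{thm:helly}
  Let $\mathcal{K}$ be a finite family of convex subsets of $\EE$, and
  let $h\geq2$. If any $h$ or fewer members have a common function,
  then there is $f\in\EE$ such that
  \begin{displaymath}
    \mu^m\Big(\bigcap_{K\in\mathcal{K}}\TS_m(f;K)\Big)
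    \geq1-c\,\frac{\log^4h}{h}\,.
  \end{displaymath}
\end{theorem}
\begin{proof}
  We may assume that $r=\lfloor(h-1)/d\rfloor\geq2$. Put
  $C(\bt)=\bigcap_KK(\bt)$. For each $\bs\in T^r$, Helly's theorem in
  $\RR^{dr}$ gives a point common to all sets $K(\bs)$. It is an
  admissible marking of $\bs$, so Theorem~\ref{thm:main} applies.
\end{proof}

Note that the exceptional set of $m$-tuples is the same for all members
of the family.

\begin{example}[Sharpness]
  \label{ex:sharp}
  Let $d=1$ and let $\mu$ be uniform on $T=\{1,\dots,n\}$. For $s<t$,
  put
  \begin{displaymath}
    K_{st}=\{f\in[0,h]^T:\,f(t)\geq f(s)+1\}\,.
  \end{displaymath}
  Each defining inequality involves at most two time points, so this
  polytope is the $m$-band generated by its vertices. Any $h$ of these
  bands intersect: regard the pairs $(s,t)$ as arcs, and let $f(t)$ be
  the length of a longest path ending at $t$.

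  If $\bt$ belongs to all time shares of a function $f$ and $t_1\neq
  t_2$, then $f(t_1)$ and $f(t_2)$ lie in $[0,h]$ and have different
  integer parts. Such $\bt$ have measure at most $1-1/(h+1)+1/n$. So
  the rates in Theorems~\ref{thm:main} and~\ref{thm:helly} are optimal
  up to the logarithmic factor. Adding zero coordinates extends this to
  all $d$. Moreover, if each $K_{st}$ contains one of $N$ functions,
  then their integer parts, clipped to $[0,h]$, separate the points of
  $T$, whence $(h+1)^N\geq n$. So one cannot take $\eps=0$ in
  Theorem~\ref{thm:pq} below.
\end{example}

\subsubsection*{Fractional Helly property}

The next proof starts from the extremal point argument of \cite{kl} and
then treats the convex sets themselves as additional time points.

\begin{theorem}
  \label{thm:frac}
  For each $\eps\in(0,1)$ there is $h=h(\eps,d,m)$ with the following
  property. Let $K$ be a random convex subset of $\EE$ with finitely
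  many values. If $h$ independent copies of $K$ have a common function
  with probability $\alpha$, then some $f\in\EE$ is $\eps$-inside $K$
  with probability at least $\alpha/4$.
\end{theorem}
\begin{proof}
  Assume that $\alpha>0$. Choose a common function for each
  intersecting family of values of $K$, and replace each value by the
  convex hull of the chosen functions that it contains. We may thus
  assume that the values are polytopes. Let $h=4dr^2$, with $r$ to be
  chosen.

  Let $K_1,\dots,K_h$ be the copies, and let $\bs$ be independent of
  them with distribution $\mu^r$. If $K_1,\dots,K_{h-1}$ intersect, let
  $v(\bs)$ be the point of least norm in
  $\bigcap_{i<h}K_i(\bs)\subset\RR^{dr}$. Given that all $h$ copies
  intersect, the basis property and exchangeability show that
  $v(\bs)\notin K_h(\bs)$ with probability at most $dr/h$. By Markov's
  inequality and averaging, we can fix intersecting $K_1,\dots,K_{h-1}$
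  so that the family $\mathcal{G}$ of those values $K$ for which
  \begin{equation}
    \label{eq:good}
    \mu^r\{\bs:\,v(\bs)\notin K(\bs)\}\leq\frac{2dr}{h}=\frac1{2r}
  \end{equation}
  has probability at least $\alpha/2$. Let $\nu$ be the distribution of
  $K$ given $K\in\mathcal{G}$.

  Consider the disjoint union of $T$ and $\mathcal{G}$, with the
  measure $(\mu+\nu)/2$. Define a convex system on its $(m+1)$-tuples by
  imposing the constraint $K(\bt)\times\RR^d$ at $(\bt,K)\in
  T^m\times\mathcal{G}$, and no constraint elsewhere. Draw $r$ points
  from this domain, and complete those lying in $T$ by independent
  points to a list $\bs\in T^r$. By \eqref{eq:good}, with probability at
  least $1/2$ we have $v(\bs)\in K(\bs)$ for all sampled $K$. In this
  case the sample is solvable. Theorem~\ref{thm:main}, with $m+1$ in
  place of $m$, gives $f\in\EE$ such that
  \begin{displaymath}
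    \int\mu^m\{\bt:\,f(\bt)\notin K(\bt)\}\,{\rm d}\nu(K)
    \leq c\,\frac{\log^4r}{r}\,.
  \end{displaymath}
  Choose $r$ so that the right-hand side is at most $\eps/2$. Then $f$
  is $\eps$-inside $K$ with $\nu$-probability at least $1/2$.
\end{proof}

\subsubsection*{Piercing by a bounded number of functions}

We need one more consequence of Theorem~\ref{thm:main}, which plays the
role of the selection theorem. For i.i.d. random functions
$\xi_1,\dots,\xi_j$ with distribution $P$, the time-share depth of
\cite{cm} is
\begin{displaymath}
  \td_m^{(j)}(f;P)=\Ex\,\mu^m\big(\TS_m(f;\conv(\xi_1,\dots,\xi_j))\big)\,.
\end{displaymath}

\begin{corollary}
  \label{cor:select}
  For each distribution $P$ on $\EE$ and each $j\geq2$, there is
  $f\in\EE$ with $\td_m^{(j)}(f;P)\geq1-cj^{-1}\log^5j$.
\end{corollary}
\begin{proof}
  Let $C(\bt)$ be the convex set of points $x$ such that each closed
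  half-space containing $x$ contains $\xi_1(\bt)$ with probability at
  least $\alpha=1/(dr+1)$. A centerpoint of $\xi_1(\bs)$ is an
  admissible marking of $\bs\in T^r$. Let $f$ be given by
  Theorem~\ref{thm:main}. By the $\eps$-net theorem \cite{hw}, if $j\geq
  c\alpha^{-1}\log(j/\alpha)$, then with probability at least $1-1/j$
  the points $\xi_1(\bt),\dots,\xi_j(\bt)$ meet every closed half-space
  of probability at least $\alpha$. Their convex hull then contains
  $C(\bt)$. For large $j$, take $r$ to be the integer part of a small
  multiple of $j/\log j$. For bounded $j$ there is nothing to prove.
\end{proof}

\begin{theorem}
  \label{thm:pq}
  For each $\eps\in(0,1)$ there is $q=q(\eps,d,m)$, and for each $p\geq
  q$ there is $N=N(p,\eps,d,m)$, with the following property. Let
  $\mathcal{K}$ be a finite family of non-empty convex subsets of $\EE$
  such that among any $p$ members some $q$ have a common function. Then
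  there is a set of at most $N$ functions such that, for each
  $K\in\mathcal{K}$, one of them is $\eps$-inside $K$.
\end{theorem}
\begin{proof}
  We follow the scheme of \cite{ak}, with the greedy construction of
  weak nets from \cite{abfk}. By Corollary~\ref{cor:select} and Markov's
  inequality, there is $j=j(\eps,d,m)$ such that, for every $P$, some
  function is $(\eps/2)$-inside $\conv(\xi_1,\dots,\xi_j)$ with
  probability at least $1/2$. Put $\delta=\eps/(2j)$, and let
  $q=h(\delta,d,m)$ be given by Theorem~\ref{thm:frac}.

  Consider any distribution on $\mathcal{K}$. Among $pq$ independent
  draws there are either $p$ distinct members or $q$ equal ones, so
  some $q$ of the draws intersect. Hence $q$ independent draws
  intersect with probability at least $\binom{pq}{q}^{-1}$. By
  Theorem~\ref{thm:frac}, some function is $\delta$-inside a random
  member with probability at least $\beta=\frac14\binom{pq}{q}^{-1}$.
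  Functions fall into finitely many types according to the members
  they are $\delta$-inside. So the minimax theorem provides a finitely
  supported distribution $P$ on $\EE$ such that, for each
  $K\in\mathcal{K}$, the set $K^\delta$ of functions that are
  $\delta$-inside $K$ satisfies $P(K^\delta)\geq\beta$.

  We choose the functions one by one. Call a $j$-tuple of functions
  \emph{covered} if an already chosen function is $(\eps/2)$-inside its
  convex hull. Suppose that no chosen function is $\eps$-inside some
  $K\in\mathcal{K}$. Then no $j$-tuple from $K^\delta$ is covered,
  because the sets $K(\bt)$ are convex and $\eps/2+j\delta=\eps$. By the
  choice of $j$, applied to $P(\,\cdot\mid K^\delta)$, we can add a
  function that increases the $P^j$-measure of the covered tuples by at
  least $\beta^j/2$. So the process stops after at most $2\beta^{-j}$
  steps.
\end{proof}

\subsubsection*{Continuous time}

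Since the bounds are uniform in $T$, they pass to the limit of fine
grids.

\begin{corollary}
  \label{cor:cont}
  Let $T=[0,1]$ with the Lebesgue measure. Then
  Theorems~\ref{thm:helly}, \ref{thm:frac} and~\ref{thm:pq} hold, with
  other constants, for $m$-bands generated by finitely many continuous
  functions. The functions in their conclusions can be chosen
  continuous.
\end{corollary}
\begin{proof}
  Apply the theorems to the restrictions of the bands to the grids
  $\{1/n,\dots,1\}$ with uniform measures. For a resulting function
  $f_n$, let $\rho_n$ be the distribution of $(t,f_n(t))$. Each
  conclusion consists of inequalities $\rho_n^m(Q)\geq1-\eps$. Here $Q$
  is the set $\{(\bt,x):\,x\in K(\bt)\}$ for one of the bands, or the
  intersection of these sets, viewed as a compact subset of
  $(T\times\RR^d)^m$. Along a subsequence, the number of functions and
  the sets $Q$ attached to each of them do not depend on $n$. So it
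  suffices to treat one sequence $f_n$.

  Values of $f_n$ outside a ball that contains all values of the
  generating functions may be replaced by zero. Along a further
  subsequence, $\rho_n$ then converges weakly to a measure $\rho$ with
  time marginal $\mu$. As $Q$ is closed, $\rho^m(Q)\geq1-\eps$. Write
  $\rho$ as the distribution of $(t,g(t,Y))$, where $g$ is measurable
  and $Y$ is uniform on $[0,1]$ and independent of $t$. Divide $T$ into
  $k$ equal intervals and put $f(t)=g(t,Y_i)$ on the $i$th one, for
  independent copies $Y_i$ of $Y$. The variable
  $\mu^m\{\bt:\,(\bt,f(\bt))\in Q\}$ has mean at least $1-\eps-m^2/k$.
  By the Efron--Stein inequality, its variance is at most $m^2/k$. For
  large $k$, some realisation makes it larger than $1-2\eps$ for all of
  the finitely many $Q$. By Lusin's theorem, $f$ agrees with a
  continuous function outside a set of measure $\eps/m$. This function
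  satisfies the required inequalities with $3\eps$ in place of $\eps$.
\end{proof}

\end{document}
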